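# The Price of Linear Control under Gradient Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust control with gradient uncertainty (Qi, 2025), an adversary perturbs both the drift of a system and the gradient of its value function. Qi observed that in the linear-quadratic (LQ) case the value function is then no longer quadratic and the optimal control no longer linear. We determine how large this effect can be. In every even state dimension $n\ge4$ we construct a fully observed problem with two inputs in which every linear controller, even one with memory and time-varying gains, costs at least $cn$ times as much as a smooth nonlinear feedback. Here $c>0$ is an absolute constant. Conversely, under uniformly elliptic noise the ratio never exceeds $n+1$, whatever the data, discount rate and initial state. Linear growth requires both perturbations: without the drift perturbation the ratio is at most $2\sqrt n$.

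**Subject Classifications:**
**Dynamic programming/optimal control:** suboptimality of linear feedback.
**Games, stochastic:** zero-sum games with gradient uncertainty.
**Stochastic models:** viscosity supersolutions and Riccati equations.

## 1 Introduction

Linear feedback is optimal for the LQ regulator, and it remains optimal when an adversary distorts the drift at a quadratic price (Başar and Bernhard, 1995; Hansen and Sargent, 2008). This reduces a dynamic game in $n$ dimensions to a matrix Riccati equation.

Qi (2025) gives the adversary a second instrument, a perturbation of norm at most $\epsilon$ in the gradient of the value function. The resulting Hamilton-Jacobi-Bellman-Isaacs equation with gradient uncertainty (GU-HJBI) does not in general have a quadratic solution, and Qi derives formal nonlinear corrections to the control law. These findings are qualitative. They leave open whether linear control is always within a few percent of optimal or can be arbitrarily bad. Since the equation cannot be solved on a grid in high dimension, the distinction matters.

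*How much can a controller lose by remaining linear under gradient uncertainty?*

We show that the worst-case loss is a factor of order exactly $n$.

### 1.1 Related Literature and Contributions

**Gradient Uncertainty.** The model and the failure of the quadratic ansatz are due to Qi (2025, Sections 3 and 5), the closest earlier work. We know of no earlier bound, in either direction, on the worst-case loss from linear control in this model.

**Linear versus Nonlinear Control.** Nonlinear controllers beat linear ones under nonclassical information (Witsenhausen, 1968), and can do so by an unbounded factor (Mitter and Sahai, 1999; see also Grover et al., 2010). They also help under peak-to-peak criteria (Stoorvogel, 1995). In two-stage robust linear optimization, Bertsimas and Goyal (2012) obtain nearly matching square-root bounds for affine policies. In contrast, linear policies remain optimal in a broad class of distributionally robust LQ problems (Taşkesen et al., 2025). None of these results covers the GU-HJBI equation.

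**Techniques.** Our example uses Riesz products, as in Sidon's theorem on lacunary series (Zygmund, 1959), together with an averaging corrector (Evans, 1989) and a sup-convolution (Lasry and Lions, 1986). Fedorov and Ovseevich (2013) use averaging to damp many oscillators with one input in nearly minimum time. Our upper bound starts from the standard multiplier relaxation of robust control (Boyd et al., 1994). The barrier that measures its accuracy is modeled on Jacobi diffusions in a ball (Larsson and Pulido, 2017).

**Main Contributions.**

1. **Lower Bound:** Linear controllers can lose a factor proportional to $n$, uniformly as the discount rate tends to zero (Theorem 3.1).
2. **Matching Upper Bound:** They lose at most $n+1$ under uniform ellipticity, and at most $2\sqrt n$ when there is no drift perturbation (Theorem 4.2). Constant gains achieve the same factors in the long run (Corollary 4.3).
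3. **Quadratic Ansatz:** The best quadratic upper bound that the equation certifies can exceed the value by a factor proportional to $n$ (Corollary 4.4).

Section 2 fixes the setting. Sections 3 and 4 state the lower and upper bounds, Section 5 discusses their scope, and Section 6 concludes. The Appendices contain the longer proofs.

## 2 Problem Formulation and Background

### 2.1 The Equation and Its Game

Fix $\rho,\epsilon>0$, $\eta\ge0$, and matrices $A,B,\Sigma$, $Q\succeq0$, $R\succ0$. The state lies in $\mathbb R^n$. Write $S=\Sigma\Sigma^T$ and $b=Ax+Bu+\Sigma h$. The LQ GU-HJBI equation is

$$\rho W=\tfrac12\operatorname{Tr}(SD^2W)+\mathcal H(x,\nabla W),\tag{1}$$

$$\mathcal H(x,p)=\inf_u\ \sup_{h,\ |\delta|\le\epsilon}\Big\{x^TQx+u^TRu+(p+\delta)^Tb-\frac{|h|^2}{2\eta}\Big\}.$$

When $\eta=0$ we set $h=0$ and omit its penalty. Maximizing over $\delta$ replaces $\delta^Tb$ by $\epsilon|b|$. Thus (1) is the Isaacs equation of the game with dynamics $dX_t=b_t\,dt+\Sigma\,d\beta_t$, where $\beta$ is a Brownian motion, in which a controller $\pi$ has cost

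$$J_\rho(x;\pi)=\sup_h\ \mathbb E_x\int_0^\infty e^{-\rho t}\Big(X_t^TQX_t+u_t^TRu_t+\epsilon|b_t|-\frac{|h_t|^2}{2\eta}\Big)dt .$$

The supremum is over progressively measurable $h$ with $\mathbb E\int_0^\infty e^{-\rho t}|h_t|^2dt<\infty$.

### 2.2 Linear and Unrestricted Values

**Definition 2.1 (Linear Controllers).** A linear controller has the form

$$u=K_1(t)X+K_2(t)w,\qquad \dot w=K_3(t)X+K_4(t)w,\qquad w_0=0,$$

with locally bounded measurable gains and a memory $w$ of any finite dimension. We write $V^{\rm lin}_\rho(x)$ for the infimum of $J_\rho(x;\pi)$ over these controllers.

**Definition 2.2 (Value).** $V_\rho(x)$ is the infimum of $W(x)$ over all lower semicontinuous viscosity supersolutions $W:\mathbb R^n\to[0,\infty)$ of (1), with $\inf\emptyset=\infty$.

No uniqueness theorem for (1) is needed. Our example exhibits an actual nonlinear feedback. Our upper bound holds against every nonnegative supersolution, and hence against whichever nonnegative solution is taken as the value function.

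**Proposition 2.3 (Verification).** *Let $\pi(t,x)$ be continuous, and Lipschitz in $x$ locally uniformly in $t$. Suppose that $W\ge0$ is $C^{1,2}$ and that, with $u=\pi(t,x)$,*

$$\partial_tW+\tfrac12\operatorname{Tr}(SD^2W)+\nabla W^Tb+x^TQx+u^TRu+\epsilon|b|-\frac{|h|^2}{2\eta}\le\rho W$$

*for all $t,x,h$. Then $J_\rho(x;\pi)\le W(0,x)$. If $W$ does not depend on $t$, then also $V_\rho\le W$.*

*Proof.* Apply Itô's formula to $e^{-\rho t}W$ up to localizing stopping times and discard the nonnegative terminal term. Then use monotone convergence separately on the penalty for $h$ and on the remaining costs. For the last claim, $W$ is a classical supersolution. ∎

## 3 A Linear Lower Bound

**Theorem 3.1 (Linear Controllers Can Lose a Factor of Order $n$).** *Let $\epsilon,\eta,\rho_0>0$, and let $n\ge4$ be even. There is an LQ problem with $n$ states and two inputs, with $Q,R,S\succ0$ and $(A,B)$ stabilizable, that has the following property. For some smooth, globally Lipschitz feedback $\pi$, some $c_*>0$, and all $\rho\in(0,\rho_0]$,*

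$$\rho V_\rho(0)\le c_*,\qquad \rho J_\rho(0;\pi)\le c_*,\qquad \rho V^{\rm lin}_\rho(0)\ge10^{-6}\,n\,c_* .$$

*Proof.* See Appendix A. ∎

We describe the mechanism informally. Up to small terms, the drift and running cost are

$$\dot z_j=(3^j\omega i-1)z_j+u_1+\sqrt a\,(u_2+h_1),\qquad \dot y=u_1-y,\qquad\dot\xi=a\xi-\sqrt a\,u_2,$$

$$\frac2N\sum_{j=1}^N|z_j|^2+u_2^2+|\dot y|-h_1^2,$$

where $z_j\in\mathbb C$, $n=2N+2$ and $1\ll\omega\ll a$.

The term $|\dot y|$ comes from gradient uncertainty and acts as a fuel charge on $u_1$. A nonlinear controller can wait until the phases of the oscillators align and then damp them all with one pulse. A linear controller facing Gaussian disturbances produces a Gaussian input, and needs about $\sqrt N$ times as much fuel for the same damping.

The drift perturbation squares this factor. The input $u_2$ can cancel $h_1$ at equal cost, but it must also stabilize $\xi$. In effect, the adversary can inject white noise of any amplitude $s$ at a price of order $s^2$. If damping it costs $fs$ in fuel, the adversary earns an amount of order $\max_s(fs-s^2)=f^2/4$.

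## 4 A Matching Upper Bound

### 4.1 A Family of Riccati Equations

Set

$$\Gamma=\eta S-\tfrac12BR^{-1}B^T,\qquad\mu_0=\eta\lambda_{\max}(S),\qquad\Phi(x,q)=x^TQx+q^TAx+\tfrac12q^T\Gamma q .$$

For $\mu>\mu_0$ and symmetric $P$, define the symmetric matrix $\mathcal R_\mu(P)$ by

$$x^T\mathcal R_\mu(P)x=\max_{\delta\in\mathbb R^n}\Big\{\Phi(x,2Px+\delta)-\frac\mu2|\delta|^2\Big\}.\tag{2}$$

Explicitly,

$$\mathcal R_\mu(P)=\mathcal R_\infty(P)+\tfrac12(A+2\Gamma P)^T(\mu I-\Gamma)^{-1}(A+2\Gamma P),$$

where $\mathcal R_\infty(P)=Q+A^TP+PA+2P\Gamma P$ is the usual robust Riccati operator. We associate four matrices with $(\mu,P)$:

$$D=(\mu I-\Gamma)^{-1}(A+2\Gamma P),\quad G=2P+D,\quad M=A+\Gamma G=\mu D,\quad K=-\tfrac12R^{-1}B^TG.$$

The maximizer in (2) is $\delta=Dx$.

**Proposition 4.1 (Two Bounds).**

*(a) For $|\delta|\le\epsilon$, we have $\mathcal H(x,p)\ge\Phi(x,p+\delta)+\frac{\mu_0}2(\epsilon^2-|\delta|^2)$.*

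*(b) Let $\mu(t)>\mu_0$ be continuous, and let $P(t)\succeq0$ be $C^1$ with $-\dot P+\rho P\succeq\mathcal R_\mu(P)$ on $[0,\infty)$. Then the feedback $u=K(t)x$ satisfies*

$$J_\rho(x;K)\le x^TP(0)x+\int_0^\infty e^{-\rho t}\Big(\operatorname{Tr}(SP)+\frac{\mu\epsilon^2}2\Big)dt.$$

*Proof.* See Appendix B. ∎

### 4.2 The Approximation Guarantee

Let $\kappa=2\sqrt n$ if $\Gamma\preceq0$, and $\kappa=n+1$ otherwise. Note that $\Gamma\preceq0$ whenever $\eta=0$.

**Theorem 4.2 (Linear Controllers Lose at Most $n+1$).** *If $S\succ0$, then for all $\rho>0$ and $x\in\mathbb R^n$,*

$$V^{\rm lin}_\rho(x)\le\kappa V_\rho(x)\le(n+1)V_\rho(x).$$

*The bound holds even if the infimum defining $V^{\rm lin}_\rho$ is restricted to the feedbacks of Proposition 4.1(b).*

*Proof.* See Appendix C. There we optimize the multiplier $\mu(t)$. The resulting gradient perturbation is Gaussian and meets its bound only in mean square. Confining it to its second-moment ellipsoid makes it admissible and retains a fraction $1/\kappa$ of its payoff. ∎

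The gain in Theorem 4.2 depends on time and on the initial state. In the long run a constant gain is enough.

**Corollary 4.3 (Constant Gains).** *If $Q,S\succ0$, then, with the infimum over constant matrices $K$,*

$$\inf_K\ 2\rho J_{2\rho}(0;K)\le\kappa\,\rho V_\rho(0).$$

*In particular, $\limsup_{\rho\to0}\inf_K\rho J_\rho(0;K)\le\kappa\limsup_{\rho\to0}\rho V_\rho(0)$.*

**Corollary 4.4 (Size of the Failure of the Quadratic Ansatz).** *For the problem of Theorem 3.1 and $\rho\le\rho_0$, equation (1) has nonnegative supersolutions of the form $W(x)=x^TPx+c$. Every one of them satisfies $W(0)\ge10^{-6}nV_\rho(0)$.*

Both corollaries are proved in Appendix D.

## 5 Uncertainty Geometry and Interpretation

Qi (2025, Section 7) also considers ellipsoidal and box uncertainty. A linear change of state maps an ellipsoid to a ball, so both theorems hold for ellipsoids. A box replaces $|b|$ by $\|b\|_1$. Appendix A uses only that the norm dominates the $y$-coordinate and agrees with it on the $y$-axis, so Theorem 3.1 holds for boxes too. We do not prove the upper bound for boxes.

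**Remark 5.1 (Scope).** The constant $10^{-6}$ is not optimized, and we do not claim that $2\sqrt n$ is sharp. The example has widely separated time scales, and its data depend on $\epsilon$. It therefore lies outside the regime of Qi's perturbation analysis, which fixes the data and lets $\epsilon\to0$.

## 6 Conclusion

The failure of linear control under gradient uncertainty can be strengthened from a qualitative statement to a loss proportional to the state dimension. Under uniform ellipticity it can be strengthened no further. It remains open whether a loss of this order occurs when all time scales are polynomially related.

# Appendices

## A Proof of Theorem 3.1

**Step 1: The problem.** Let $N=(n-2)/2\ge n/4$. Give $\mathbb C^N$ the real inner product $\langle z,w\rangle=\frac1N\sum_j\operatorname{Re}(z_j\bar w_j)$, with norm $\|\cdot\|$. Put

$$\mathbf 1=(1,\dots,1),\qquad\Lambda=\operatorname{diag}(3^ji)_{j=1}^N,\qquad\Omega=\omega\Lambda-I .$$

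The state is $x=(z,y,\xi)\in\mathbb C^N\times\mathbb R^2$, identified isometrically with $\mathbb R^n$. For $u\in\mathbb R^2$ and $h=(h_1,h')\in\mathbb R\times\mathbb R^n$, let

$$b^0=\big(\Omega z+u_1\mathbf 1+\sqrt a(u_2+h_1)\mathbf 1,\ \ u_1-y,\ \ a\xi-\sqrt a\,u_2\big),\qquad b=b^0+\gamma h'.$$

Write $b=A_0x+B_0u+\Sigma_0h$ and $\Xi(z,y,\xi)=(\gamma z,y,\gamma\xi)$. Consider the game with dynamics $dX=b\,dt+\gamma\Sigma_0\,d\beta$ and running cost

$$\ell=2\|z\|^2+u_2^2+\gamma(|x|^2+u_1^2)+|\Xi b|-|h|^2 .$$

We choose $\omega$ large, then $a>1$ large, then $\gamma\in(0,1)$ small, all independently of $\rho\in(0,1]$. We will show that

$$\rho V_\rho(0)\le60000,\qquad\rho J_\rho(0;\pi)\le60000,\qquad\rho V^{\rm lin}_\rho(0)\ge N/4.\tag{A.1}$$

This suffices. Multiply $\ell$ by $c=1/(2\eta\gamma^2)$, and use $h/\gamma$ as the disturbance and $(c/\epsilon)\Xi x$ as the state. The game then has the form of Section 2 with the prescribed $\epsilon,\eta$, and with $Q,R,S\succ0$. The feedback $u=(0,2\sqrt a\,\xi)$ stabilizes it. Multiplying $A,B,Q,R$ by $\rho_0$ and $\Sigma$ by $\sqrt{\rho_0}$ rescales time, so the range of $\rho$ becomes $(0,\rho_0]$. Finally, $N/240000\ge10^{-6}n$.

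**Step 2: A Riesz product feedback.** Define

$$r(z)=\Big(1+\frac1N\sum_j|z_j|^4\Big)^{1/4},\qquad\varphi(z)=-80\,r\prod_{j=1}^N\Big(1+\frac{\operatorname{Re}z_j}{\sqrt{r^2+|z_j|^2}}\Big).$$

Then $\|z\|\le r$, $\varphi<0$ and $(\nabla r^2)_j=2r^{-2}|z_j|^2z_j$.

For a function $f$, let $\overline f(z)=\frac1{2\pi}\int_0^{2\pi}f(e^{s\Lambda}z)\,ds$. This rotation preserves $r$ and each $|z_j|$. The sums $\sum_je_j3^j$ with $e_j\in\{-1,0,1\}$ are distinct, so expanding the product gives

$$\overline{|\varphi|}=80r,\qquad\overline{\varphi\operatorname{Re}z_j}=-\frac{40\,r|z_j|^2}{\sqrt{r^2+|z_j|^2}} .$$

Set $F=\frac18\langle\nabla r^2,-z+\varphi\mathbf 1\rangle+2\|z\|^2+2|\varphi|$ and $t_j=|z_j|/r$. Then

$$\overline F=-\frac{r^4-1}{4r^2}+\frac{r^2}N\sum_j\Big(2t_j^2-\frac{10t_j^4}{\sqrt{1+t_j^2}}\Big)+160r .$$

A summand is at most $2t_j^2-8t_j^4\le\frac18$ if $t_j\le\frac34$, and is negative otherwise. Since $160r\le r^2/9+57600$, we get $\overline F\le57601-r^2/72$.

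**Step 3: Removing the average.** Let

$$\chi(z)=\frac1{2\pi}\int_0^{2\pi}(\pi-s)F(e^{s\Lambda}z)\,ds,\qquad U_0=\frac{r^2}8+\frac\chi\omega .$$

Integration by parts gives $\langle\nabla\chi,\Lambda z\rangle=\overline F-F$.

If the $1$ in the definition of $r$ is replaced by $z_0^4$, with $z_0$ real, then $r$ and $\varphi$ become homogeneous of degree one in $(z_0,z)$ and smooth off the origin. Hence $\varphi$ is Lipschitz, and for $j\le2$ the derivatives of order $j$ of $r^2$, $F$ and $\chi$ are bounded by $C_Nr^{2-j}$. In the direction $\mathbf 1$,

$$\partial_{\mathbf 1}^2r^2\le\frac{\partial_{\mathbf 1}^2r^4}{2r^2}\le\frac{6\|z\|^2}{r^2}\le6 .$$

For all large $\omega$ we therefore have $0\le U_0\le r^2/4$, $\partial_{\mathbf 1}^2U_0\le7/9$, and

$$\langle\nabla U_0,\Omega z+\varphi\mathbf 1\rangle+2\|z\|^2+2|\varphi|=\overline F+\omega^{-1}\langle\nabla\chi,-z+\varphi\mathbf 1\rangle\le57601-\frac{r^2}{100}.$$

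Choose $\lambda>0$ with $\lambda\varphi^2\le r^2/200$, and put $U(z,y)=U_0(z)+\sqrt{1+y^2}+\lambda y^2$. We have

$$\frac{y(\varphi-y)}{\sqrt{1+y^2}}+|\varphi-y|\le2|\varphi|+1,\qquad2y(\varphi-y)\le\varphi^2-y^2 .$$

Thus $U\ge0$ has bounded Hessian and, for some $c_1>0$,

$$\nabla U\cdot(\Omega z+\varphi\mathbf 1,\ \varphi-y)+2\|z\|^2+|\varphi-y|\le57602-c_1(\|z\|^2+y^2).\tag{A.2}$$

**Step 4: The full nonlinear controller.** Define

$$W(z,y,\xi)=\max_{m\in\mathbb R}\Big\{U(z+m\mathbf 1,y)-\tfrac25m^2+2m\xi\Big\}.$$

The objective is uniformly concave in $m$, because $7/9<4/5$. So the maximizer $m(x)$ is smooth with bounded gradient. Write $\zeta=z+m\mathbf 1$ and $g=\frac12\partial_{\mathbf 1}U(\zeta,y)$. Then

$$\xi=\tfrac25m-g,\qquad\nabla W=(\nabla U(\zeta,y),\,2m).$$

In particular $W$ has bounded Hessian. Also $W\ge0$, and

$$W(0)\le\max_m\Big\{\tfrac14\sqrt{1+m^4}+1-\tfrac25m^2\Big\}=\tfrac54 .$$

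Let $\pi$ be the smooth Lipschitz feedback

$$u_1=\varphi(\zeta),\qquad u_2=\sqrt a\,(m-g).$$

Consider $\mathcal I=\nabla W\cdot b^0+2\|z\|^2+u_2^2+|u_1-y|-h_1^2$. Its terms containing $a$, $u_2$ or $h_1$ sum to

$$2g\sqrt a(u_2+h_1)+2m(a\xi-\sqrt a\,u_2)+u_2^2-h_1^2=-\frac a5m^2-(h_1-\sqrt a\,g)^2 .$$

Its other terms differ from the left side of (A.2), evaluated at $(\zeta,y)$, by at most $C|m|(1+\|\zeta\|+|y|+|m|)$. Here $C$ does not depend on $a$. For all large $a$, Young's inequality gives

$$\mathcal I\le57603-\frac{c_1}2(\|\zeta\|^2+y^2)-m^2-(h_1-\sqrt a\,g)^2 .$$

Since $z=\zeta-m\mathbf 1$, $\xi=\frac25m-g$ and $|g|\le C(1+\|\zeta\|)$, it follows that $\mathcal I\le57604-c_2(|x|^2+h_1^2)$ for some $c_2=c_2(a)>0$.

Finally, $|\Xi b|\le|u_1-y|+\gamma(|b^0|+|h'|)$. For all small $\gamma$, therefore,

$$\frac{\gamma^2}2\operatorname{Tr}(\Sigma_0\Sigma_0^TD^2W)+\nabla W\cdot b+\ell\ \le\ \mathcal I-|h'|^2+C_a\gamma(1+|x|^2+|h|^2)\ \le\ 57605 .$$

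Proposition 2.3, applied to $W+57605/\rho$, proves the first two bounds in (A.1).

**Step 5: One adversary against all linear controllers.** In this step $g$ and $m$ denote stochastic processes. Let $\beta^1$ be the coordinate of $\beta$ paired with $h_1$, and let $s=\sqrt{3N/5}$. Starting from zero, solve

$$d\phi=\Omega\phi\,dt+s\mathbf 1\,d\beta^1,\qquad dm=(\rho-a)m\,dt+2s\,d\beta^1 .$$

Set

$$g=\langle\phi,\mathbf 1\rangle,\qquad\psi=-\langle(\Omega-\rho I)^{-1}\phi,\mathbf 1\rangle,\qquad\delta=-2(g+\psi).$$

The drift of $\psi$ is $\rho\psi-g$. The adversary plays $h_1=\sqrt a\,g$ and $h'=0$.

We have $\|(\Omega-\rho I)^{-1}\|\le1/\omega$. By Itô's isometry and the Riemann-Lebesgue lemma,

$$\sup_t\mathbb E\delta_t^2\le4s^2\int_0^\infty e^{-2t}\Big(\frac1N\sum_j\cos(3^j\omega t)+O(\omega^{-1})\Big)^2dt\ \xrightarrow{\ \omega\to\infty\ }\ \frac{s^2}N=\frac35 .$$

So $\mathbb E\delta_t^2\le2/\pi$ for all large $\omega$, uniformly in $t$, $a$ and $\rho\le1$.

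Fix a linear controller and start at $x=0$. Then $u_1-y$ is a centered Gaussian variable at each time. By Cauchy-Schwarz,

$$\mathbb E|\Xi b|\ge\mathbb E|u_1-y|=\sqrt{2/\pi}\,\big(\mathbb E(u_1-y)^2\big)^{1/2}\ge\mathbb E\big[\delta(u_1-y)\big].\tag{A.3}$$

Let $\Theta=2(\langle\phi,z\rangle+\psi y+m\xi)$. By Itô's formula, $e^{-\rho t}\Theta$ has drift $e^{-\rho t}\Delta$, where

$$\Delta=-2(2+\rho)\langle\phi,z\rangle-\delta(u_1-y)+2\sqrt a(g-m)u_2+2\sqrt a\,gh_1+2s\gamma\sqrt a .$$

Write $[f]=\rho\int_0^\infty e^{-\rho t}\mathbb Ef_t\,dt$. We may assume that the controller has finite cost. Since $\gamma>0$, this gives $[|X|^2+|u|^2]<\infty$. Hence $[|\Theta|+|\Delta|]<\infty$, and $e^{-\rho T}\mathbb E\Theta_T\to0$ along a sequence $T\to\infty$. As $\Theta_0=0$, we obtain $[\Delta]=0$.

Now add $[\Delta]$ to the cost, apply (A.3), and minimize pointwise over $z$ and $u_2$:

$$\rho J_\rho\ge\Big[2\|z\|^2+u_2^2+\delta(u_1-y)-h_1^2+\Delta\Big]\ge-\frac{(2+\rho)^2}2\big[\|\phi\|^2\big]+2a[gm]-a[m^2].$$

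Itô's isometry gives

$$\big[\|\phi\|^2\big]=\frac{s^2}{2+\rho},\qquad[gm]=2s^2\int_0^\infty e^{-at}\langle e^{t\Omega}\mathbf 1,\mathbf 1\rangle\,dt,\qquad[m^2]=\frac{4s^2}{2a-\rho}.$$

The resulting lower bound does not depend on the controller. As $a\to\infty$ it tends to $s^2(1-\rho/2)\ge3N/10$, uniformly in $\rho\in(0,1]$. It exceeds $N/4$ for all large $a$, which completes (A.1). ∎

## B Proof of Proposition 4.1

Maximizing over $h$ in the definition of $\mathcal H$ leaves

$$f_u(\delta)=x^TQx+u^TRu+(p+\delta)^T(Ax+Bu)+\frac\eta2(p+\delta)^TS(p+\delta).$$

**(a)** Let $e$ be a unit eigenvector for $\lambda_{\max}(S)$. The roots $t_-\le0\le t_+$ of $|\delta+te|^2=\epsilon^2$ satisfy $-t_-t_+=\epsilon^2-|\delta|^2$. This number is the second moment of the mean-zero distribution on $\{t_-,t_+\}$. The quadratic $t\mapsto f_u(\delta+te)$ has leading coefficient $\mu_0/2$. Averaging it under that distribution gives

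$$\sup_{|\delta'|\le\epsilon}f_u(\delta')\ge f_u(\delta)+\frac{\mu_0}2(\epsilon^2-|\delta|^2).$$

It remains to note that $\min_uf_u(\delta)=\Phi(x,p+\delta)$.

**(b)** Take $p=2Px$ and $u=Kx$. The function $f_u(\delta)-\frac\mu2|\delta|^2$ is concave, since $\mu>\mu_0$. At $\delta=Dx$ its gradient is $(A+\Gamma G-\mu D)x=0$ and its value is $x^T\mathcal R_\mu(P)x$. Hence

$$\sup_{|\delta|\le\epsilon}f_u(\delta)\le x^T\mathcal R_\mu(P)x+\frac{\mu\epsilon^2}2 .$$

We may assume that the integral in the statement is finite. Apply Proposition 2.3 to

$$W(t,x)=x^TP(t)x+\int_t^\infty e^{-\rho(s-t)}\Big(\operatorname{Tr}(SP(s))+\frac{\mu(s)\epsilon^2}2\Big)ds .\qquad∎$$

## C Proof of Theorem 4.2

Fix a nonnegative supersolution $W$, a point $x_0$ and a number $\mu_1>\mu_0$.

**Step 1: Finite-horizon Riccati equations.** Call a bounded measurable $\mu:[0,T]\to[\mu_1,\infty)$ *feasible* if

$$-\dot P+\rho P=\mathcal R_{\mu(t)}(P),\qquad P(T)=0\tag{C.1}$$

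has a solution $P^\mu$ on all of $[0,T]$. Define $P^\infty$ in the same way from $\mathcal R_\infty$.

Since $\mathcal R_\mu$ is quadratic,

$$\mathcal R_\mu(P')-\mathcal R_\mu(P)=M^T(P'-P)+(P'-P)M,$$

with $M$ evaluated at $(P+P')/2$. By variation of constants, supersolutions of (C.1) dominate subsolutions. The same holds for $\mathcal R_\infty$, with $M=A+2\Gamma P$. As $\mathcal R_\mu\succeq\mathcal R_\infty$ and $\mathcal R_\infty(0)\succeq0$, we have $0\preceq P^\infty\preceq P^\mu$.

Uniformly in $\mu\ge\mu_1$, equation (C.1) gives $|\frac d{dt}\log(1+\operatorname{Tr}P)|\le\text{const}\cdot(1+\operatorname{Tr}P)$. Since $S\succ0$, this has the following consequence.

> (∗) On any fixed compact interval of positive length, a bound on $\int\operatorname{Tr}(SP)\,dt$ implies uniform bounds on $P$ and $\dot P$.

Let $T^*\in(0,\infty]$ be the supremum of the horizons on which $P^\infty$ exists, and fix $T<T^*$. By continuous dependence, some large constant $\bar\mu$ is feasible.

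**Step 2: The optimal multiplier.** For $\gamma\in(0,1]$, put $C_0=x_0x_0^T+\gamma I$ and

$$\mathcal U(\mu)=\operatorname{Tr}(C_0P^\mu(0))+\int_0^Te^{-\rho t}\Big(\operatorname{Tr}(SP^\mu)+\frac{\mu\epsilon^2}2\Big)dt.$$

We minimize $\mathcal U$ over feasible $\mu$ with values in $[\mu_1,\mu_2]$, where $\mu_2>\bar\mu$. By (∗), $P^\mu$ is bounded on $\{\mathcal U\le\mathcal U(\bar\mu)\}$, independently of $\gamma$ and $\mu_2$.

A minimizing sequence has a subsequence with $\mu_j\to\mu$ weak-$*$ and $P^{\mu_j}\to\tilde P$ uniformly. By (2), $\mathcal R_\mu$ is convex in $\mu$, with derivative $-\frac12D^TD$. Therefore

$$\mathcal R_{\mu_j}(P^{\mu_j})\succeq\mathcal R_\mu(\tilde P)-\tfrac12(\mu_j-\mu)D^TD+o(1),$$

with $D$ evaluated at $(\mu,\tilde P)$. Passing to the weak limit shows that $\tilde P$ is a supersolution of (C.1). So $\mu$ is feasible, $P^\mu\preceq\tilde P$, and $\mu$ is a minimizer.

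From now on $P,D,G,M$ refer to this minimizer. Define $C(t)\succ0$ and $v(t)$ by

$$\dot C=MC+CM^T+S,\qquad C(0)=C_0,\qquad v=\operatorname{Tr}(DCD^T).$$

Small bounded perturbations preserve feasibility. The derivative $\Pi$ of $P^\mu$ in a direction $\mu'$ solves

$$-\dot\Pi+\rho\Pi=M^T\Pi+\Pi M-\tfrac12\mu'D^TD,\qquad\Pi(T)=0 .$$

Integrating the derivative of $e^{-\rho t}\operatorname{Tr}(\Pi C)$ shows that the derivative of $\mathcal U$ is $\frac12\int_0^Te^{-\rho t}(\epsilon^2-v)\mu'\,dt$. Almost everywhere, then, $v\ge\epsilon^2$ where $\mu>\mu_1$, and $v\le\epsilon^2$ where $\mu<\mu_2$.

Now $v=\mu^{-2}\operatorname{Tr}(MCM^T)$, and $M,C$ are bounded independently of $\mu_2$. For large $\mu_2$ the upper constraint is therefore inactive, and

$$v\le\epsilon^2,\qquad(\mu-\mu_1)(\epsilon^2-v)=0.\tag{C.2}$$

For fixed $P$ and $C\succeq0$, we can write $v=\sum_iw_i(\mu-\lambda_i)^{-2}$. Here $\lambda_i\le\mu_0$ are the eigenvalues of $\Gamma$, and the $w_i\ge0$ depend continuously on $(P,C)$. This function of $\mu$ is strictly decreasing or identically zero. So (C.2) determines $\mu=\mathfrak m(P,C)$ for a continuous function $\mathfrak m$. We may thus take $\mu$ continuous and $P,C$ of class $C^1$.

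**Step 3: A barrier on a moving ellipsoid.** Write $\mathcal R=\mathcal R_\mu(P)$. For all $x,z\in\mathbb R^n$,

$$\Phi(x,Gz)+2(x-z)^TPMz-2x^T\mathcal Rz+z^T\mathcal Rz=(x-z)^TQ(x-z)+\frac\mu2|Dz|^2.\tag{C.3}$$

Indeed, the two sides agree at $x=z$ by (2). Their gradients in $x$ agree because $2\mathcal R=2Q+A^TG+2PM$, as differentiating (2) shows.

Fix $\vartheta\in(0,1]$, and put $\tau=\operatorname{Tr}(SP)\ge0$ and $\sigma=\frac12(\mu-\mu_0)v$. Define a symmetric matrix $Y(t)$ and a scalar $\psi(t)$, both zero at $T$, by the linear system

$$\dot Y-\rho Y+M^TY+YM=\tfrac12(\mu-\mu_0)D^TD-c\,C^{-1},\qquad\dot\psi-\rho\psi=-c-\tfrac12\mu_0\epsilon^2,$$

where $c=(2\vartheta-\vartheta^2)\tau-\vartheta^2\operatorname{Tr}(SY)$. Let

$$\Psi(t,x,z)=2x^TPz-z^T(P+Y)z+\psi,\qquad\mathcal E=\{(t,z):0\le t\le T,\ z^TC^{-1}z\le1\}.$$

On the compact set $\mathcal E$ we have $|Dz|^2\le v\,z^TC^{-1}z\le\epsilon^2$. Moreover, $\mathcal E$ is forward invariant under $\dot z=Mz$, because along this flow

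$$\frac d{dt}\,z^TC^{-1}z=-z^TC^{-1}SC^{-1}z\le0 .$$

On $\mathcal E$, set $w=1-z^TC^{-1}z\in[0,1]$, $\theta=\vartheta\sqrt w$, and

$$\mathcal D=(\partial_t-\rho)\Psi+\nabla_z\Psi^TMz+(2\theta-\theta^2)\tau-\theta^2\operatorname{Tr}(SY)+\Phi(x,Gz)+\frac{\mu_0}2(\epsilon^2-|Dz|^2).$$

Substituting (C.1), (C.3) and the equations for $Y$ and $\psi$ gives

$$\mathcal D=(x-z)^TQ(x-z)+2\vartheta\tau(\sqrt w-w)\ge0.\tag{C.4}$$

**Step 4: The barrier lies below $W$.** We claim that $\Psi(t,x,z)\le W(x)$ whenever $(t,z)\in\mathcal E$. For $\nu\in(0,1]$ and $\lambda>0$, the function

$$e^{-\rho t}\Big(W(x)-\Psi(t,x,z)+\nu e^{-\lambda t}(1+|x|^2)\Big),\qquad(t,z)\in\mathcal E,\ x\in\mathbb R^n,$$

is lower semicontinuous and coercive in $x$. Let $(t,x,z)$ be a minimizer. Suppose that $t<T$, and write $\nu'=\nu e^{-\lambda t}$. Moving forward along $\dot z=Mz$ with $x$ fixed gives

$$-\rho W(x)\ge(\partial_t-\rho)\Psi+\nabla_z\Psi^TMz+(\rho+\lambda)\nu'(1+|x|^2).\tag{C.5}$$

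Consider the test function

$$x'\mapsto\Psi\big(t,x',z+\theta(x'-x)\big)-\nu'|x'|^2 .$$

If $w>0$, then $z$ is interior and $\nabla_z\Psi=0$. If $w=0$, then $\theta=0$. In both cases $W$ minus the test function has a local minimum at $x$. There the test function has gradient $2Pz-2\nu'x$ and Hessian $4\theta P-2\theta^2(P+Y)-2\nu'I$.

The supersolution property and Proposition 4.1(a), with $\delta=Dz$, give

$$\rho W(x)\ge(2\theta-\theta^2)\tau-\theta^2\operatorname{Tr}(SY)+\Phi(x,Gz)+\frac{\mu_0}2(\epsilon^2-|Dz|^2)-L\nu'(1+|x|^2),$$

where $L$ does not depend on $\nu$ or $\lambda$. Adding (C.5) yields $0\ge\mathcal D+(\lambda-L)\nu'(1+|x|^2)$. For $\lambda>L$ this contradicts (C.4).

The minimum is therefore attained at $t=T$. There $\Psi=0$, so the minimum is nonnegative. Letting $\nu\to0$ proves the claim.

**Step 5: Evaluating the barrier.** Let $\alpha=\vartheta^2/(1+n\vartheta^2)\le1/(n+1)$. From $(\frac d{dt}-\rho)\operatorname{Tr}(YC)=\sigma-nc+\operatorname{Tr}(SY)$ we obtain

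$$\Big(\frac d{dt}-\rho\Big)\big(\psi-\alpha\operatorname{Tr}(YC)\big)=-\frac{\mu_0\epsilon^2}2-\frac{(2\vartheta-\vartheta^2)\tau+\vartheta^2\sigma}{1+n\vartheta^2}.\tag{C.6}$$

Take $z_0=\sqrt\alpha\,(x_0+\sqrt{n\gamma}\,e)$, with $e$ uniform on the unit sphere. Then $\mathbb Ez_0=\sqrt\alpha\,x_0$ and $\mathbb Ez_0z_0^T=\alpha C_0$.

With $H=[\,x_0\ \ \sqrt\gamma I\,]$, we have $C_0=HH^T$ and $z_0=\sqrt\alpha\,H(1,\sqrt n\,e)$. Since $H^TC_0^{-1}H$ is an orthogonal projection, $z_0^TC_0^{-1}z_0\le\alpha(n+1)\le1$. Step 4 now gives

$$W(x_0)\ge\mathbb E\Psi(0,x_0,z_0)\ge(2\sqrt\alpha-\alpha)\operatorname{Tr}(C_0P(0))-2\gamma\operatorname{Tr}P(0)+\psi(0)-\alpha\operatorname{Tr}(Y(0)C_0).$$

Define the nonnegative numbers

$$I_1=\operatorname{Tr}(C_0P(0))+\int_0^Te^{-\rho t}\tau\,dt,\qquad I_2=\int_0^Te^{-\rho t}\sigma\,dt,\qquad I_3=\int_0^Te^{-\rho t}\frac{\mu_0\epsilon^2}2dt .$$

Integrating (C.6) and using $\sqrt\alpha\ge\vartheta/(1+n\vartheta^2)$, we find

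$$W(x_0)+2\gamma\operatorname{Tr}P(0)\ge\frac{(2\vartheta-\vartheta^2)I_1+\vartheta^2I_2}{1+n\vartheta^2}+I_3.\tag{C.7}$$

For $\vartheta=1$ the right side is at least $(I_1+I_2+I_3)/(n+1)$.

Suppose next that $\Gamma\preceq0$. Setting $x=0$ in (C.3) gives $z^T(\mathcal R-2PM)z\ge\frac\mu2|Dz|^2$. Hence

$$\Big(\frac d{dt}-\rho\Big)\operatorname{Tr}(PC)\le\tau-\frac{\mu v}2\le\tau-\sigma,$$

and integration gives $I_1\ge I_2$. The numerator in (C.7) is then at least $\vartheta(I_1+I_2)$. For $\vartheta=n^{-1/2}$, the right side of (C.7) is at least $(I_1+I_2+I_3)/(2\sqrt n)$.

Finally, (C.2) implies $(\mu-\mu_0)(\epsilon^2-v)\le(\mu_1-\mu_0)\epsilon^2$. With $\iota=(\mu_1-\mu_0)\epsilon^2/\rho$, we conclude in both cases that

$$\mathcal U(\mu)\le I_1+I_2+I_3+\frac\iota2\le\kappa\big(W(x_0)+2\gamma\operatorname{Tr}P(0)\big)+\frac\iota2 .$$

**Step 6: The infinite horizon.** For fixed $T$, the matrix $P(0)$ is bounded independently of $\gamma$. Choosing $\gamma$ small, we obtain for each $T<T^*$ a triple $(\mu_T,P_T,C_T)$ with

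$$x_0^TP_T(0)x_0+\int_0^Te^{-\rho t}\Big(\operatorname{Tr}(SP_T)+\frac{\mu_T\epsilon^2}2\Big)dt\le\kappa W(x_0)+\iota.\tag{C.8}$$

Since $0\preceq P^\infty\preceq P_T$ and $x_0$ is arbitrary, $P^\infty(0)$ stays bounded as $T\uparrow T^*$. Its equation is autonomous, so $T^*=\infty$.

By (C.8) and (∗), the functions $P_T$ are bounded and equi-Lipschitz on compact intervals. The same then holds for $C_T$. Along a sequence $T\to\infty$ both converge locally uniformly, and so does $\mu_T=\mathfrak m(P_T,C_T)$.

The limit $(\mu,P)$ solves the differential equation in (C.1) on $[0,\infty)$, with $P\succeq0$. By Fatou's lemma it satisfies (C.8) with $T=\infty$. Proposition 4.1(b) gives

$$J_\rho(x_0;K)\le\kappa W(x_0)+\iota .$$

Let $\mu_1\downarrow\mu_0$ and take the infimum over $W$. ∎

## D Proofs of Corollaries 4.3 and 4.4

**Proof of Corollary 4.3.** Take the pair $(\mu,P)$ from Step 6 of Appendix C, with $x_0=0$. Since $Q\succ0$, for small $c>0$ the function $s\mapsto c(t+1-s)I$ is a Riccati subsolution on every interval $[t,t+1]$. Thus $P\succeq cI$, and $Z=P^{-1}$ is bounded.

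We have $\dot Z+\rho Z=Z\mathcal R_\mu(P)Z$. By (2), for all $w,\delta\in\mathbb R^n$,

$$w^T(\dot Z+\rho Z)w\ge\Phi(Zw,2w+\delta)-\frac\mu2|\delta|^2 .$$

Average this against $\rho e^{-\rho t}dt$, and denote averages by bars. The left side becomes $w^T(2\rho\bar Z-\rho Z(0))w$. The right side is convex in $(Z,\mu)$, so Jensen's inequality shows that $P_*=\bar Z^{-1}$ satisfies

$$\mathcal R_{\bar\mu}(P_*)\preceq2\rho P_* .$$

By convexity of the matrix inverse, $P_*\preceq\bar P$. Proposition 4.1(b), at discount rate $2\rho$, gives a constant gain with

$$2\rho J_{2\rho}(0;K)\le\operatorname{Tr}(S\bar P)+\frac{\bar\mu\epsilon^2}2\le\rho\,(\kappa W(0)+\iota).$$

Let $\iota\to0$ and take the infimum over $W$. ∎

**Proof of Corollary 4.4.** Apply the preceding proof at discount rate $\rho/2$. It yields a constant pair $(\bar\mu,P_*)$, and Appendix B turns this pair into a nonnegative quadratic supersolution at rate $\rho$.

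Now let $W=x^TPx+c$ be any nonnegative supersolution, so that $P\succeq0$. Put $\hat\mu=2(\rho c-\operatorname{Tr}(SP))/\epsilon^2$. Proposition 4.1(a) at $x=\delta=0$ gives $\hat\mu\ge\mu_0$. For $|\delta|=\epsilon$ it gives

$$\Phi(x,2Px+\delta)-\frac{\hat\mu}2|\delta|^2\le\rho\,x^TPx .$$

By homogeneity and continuity this holds for all $(x,\delta)$. Hence $\mathcal R_\mu(P)\preceq\rho P$ for every $\mu>\hat\mu$. Proposition 4.1(b), with $\mu\downarrow\hat\mu$, yields $V^{\rm lin}_\rho\le W$. The claim follows from Theorem 3.1. ∎
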